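# Path Following Without Self-Concordance: The Number of Lagrangian Minimizations in Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we ask how many minimizations of a Lagrangian are needed to solve a convex program with $m$ inequality constraints. A *call* minimizes, over a fixed convex set $X$, a nonnegative combination of the problem functions plus a convex term chosen by the method. It also returns affine minorants that certify the result. Suppose that $X$ is compact and that the functions are bounded by 1 in absolute value on $X$.

We give a primal-dual path-following method that finds an $\epsilon$-solution, or a certificate of infeasibility, in $O(\sqrt m\log\frac m\epsilon)$ inexact calls whose added term is quadratic. The bound is independent of the dimension. It requires no smoothness, no self-concordance, no Slater condition and no feasible starting point.

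For large $m$ and $e^{-\sqrt m}\le\epsilon\le m^{-2}$, we prove that this order is optimal in high dimension. The lower bound holds even for randomized methods, infinitely differentiable functions, and exact calls with arbitrary convex added terms. Some restriction on $\epsilon$ is necessary: for each fixed $m\ge2$, the worst-case number of such calls needed to solve a feasible system of $m$ convex inequalities is $\Theta(\sqrt{\log(1/\epsilon)})$.

**Keywords:** Convex Programming, Path Following, Lagrangian Relaxation, Conjugate Functions, Oracle Complexity.

## 1 Introduction

In this paper we show that the familiar interior point rate, of order $\sqrt m$ iterations per digit, holds for arbitrary convex constraints once the Newton step is replaced by a minimization of the Lagrangian. We also show that, over a wide range of precisions, no method built on such minimizations does better.

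Our starting point is the work of Zhang [19], who extended the self-dual embedding of Ye, Todd and Mizuno [18] to inequality-constrained convex programs. He attached a cone to each constraint, described the dual cone by the conjugate function, and gave conjugate logarithmic barriers for the two. This leads to a primal-dual scheme that needs neither a feasible starting point nor explicit conjugates. For convex quadratic constraints he proved self-concordance, and obtained the dimension-free iteration bound $O(\sqrt m\log\frac1\epsilon)$ from the theory of Nesterov and Nemirovski [11]. It is natural to ask what remains of this bound for general convex constraints.

Self-concordance cannot supply the answer. As we note in Section 2, Zhang's barrier is self-concordant only for quadratic functions. Other barriers do not remove the dimension either. The single constraint $\|x\|_\infty\le1$ in $\Re^n$ forces a barrier parameter of at least $n$ [11], and a nearly linear bound is known for symmetric barriers on $\ell_p$ balls with $p\ne2$ [3]. The complexity analyses for nonlinear constraints in [1, 6], and more recently in [5], rest on further assumptions about the derivatives.

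We change the step instead. A Newton step minimizes a quadratic model of the Lagrangian plus a quadratic function of the linearized constraints. We keep the second part, and use the Lagrangian itself in place of its model. The subproblem becomes

$$\text{minimize}\quad \sum_i w_if_i(z)+\psi(z),\qquad w\ge0,$$

with $\psi$ convex and quadratic. No nonlinear function is applied to the $f_i$, in contrast with barrier, penalty and augmented Lagrangian subproblems. The subproblem therefore inherits any structure that is preserved by nonnegative sums. It is a linear system for quadratic constraints, and the minimization of one convex polynomial of the same degree for polynomial constraints.

The classical way to use such subproblems is to take $\psi=0$ and run a cutting plane method on the Lagrangian dual. This takes $O(m\log\frac m\epsilon)$ calls; see Vaidya [16], and [8] for the recovery of primal solutions. We know of no better earlier bound for general convex functions that is dimension-free and logarithmic in $1/\epsilon$. Robinson [12] minimized the Lagrangian subject to linearized constraints, and proved local quadratic convergence under regularity assumptions. The closest complexity result is that of Tran-Dinh, Kyrillidis and Cevher [15]. Their path-following method keeps an arbitrary convex *objective* exact in each step, but needs a self-concordant barrier for the constraints. One can move the inequalities $f_i(x)\le t_i$ into that objective, but then every subproblem again contains $m$ nonlinear constraints.

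In Section 3 we prove that $O(\sqrt m\log\frac m\epsilon)$ inexact calls suffice. The iterates lie in Zhang's primal and dual cones. The main idea is to put only half of each multiplier on the function $f_i$, and the other half on an affine minorant of $f_i$. The affine half absorbs changes of the multiplier in either direction, while the nonlinear half keeps the minorant accurate. The averaging of minorants is akin to aggregation in bundle methods [7], and the proximity measure is of the type used by Roos and Vial [14].

In Section 4 we prove a matching lower bound for $e^{-\sqrt m}\le\epsilon\le m^{-2}$, with $m\ge288$ and in high dimension. It allows any convex $\psi$, so cutting planes, trust regions and proximal terms are all free. In Section 5 we show that the picture changes at very high precision. For fixed $m\ge2$, the best possible worst-case error after $N$ exact calls is $\exp(-\Theta(N^2))$, again without any regularity assumption.

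These results count calls, not arithmetic operations. Corollary 3.5 gives an implementation for a class of non-quadratic functions. The lower bounds concern general convex functions and say nothing about linear or quadratic constraints. Finally, we avoid a feasible starting point through a minimax reformulation rather than a self-dual embedding, and this is why Corollary 3.4 assumes a compact set $X$.

## 2 Lagrangian Calls and the Conic Formulation

Throughout, $X\subseteq\Re^n$ is a nonempty closed convex set and the functions $f_i:\Re^n\to\Re$ are convex. Consider

$$\begin{array}{lll}(CP)&\text{minimize}&f_0(x)\\&\text{subject to}&f_i(x)\le0,\ i=1,\dots,m,\quad x\in X,\end{array}$$

and the minimax problem

$$\begin{array}{lll}(MM)&\text{minimize}&\max_{1\le i\le m}f_i(x)\\&\text{subject to}&x\in X.\end{array}$$

We write $f$ for the vector of the functions of the problem at hand, $\mathbf 1$ for the all-one vector, and $\|\cdot\|$ for the Euclidean norm. A *minorant* of $f_i$ is an affine function $\ell_i\le f_i$.

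The cone attached to $f_i$ in [19] is

$$\mathcal K_i=\text{cl}\,\{(p,q,x)\mid p>0,\ q\ge pf_i(x/p)\}.$$

A point $(u,v,s)$ with $v>0$ lies in $\mathcal K_i^*$ exactly when $\ell_i(z)=-(u+s^\top z)/v$ is a minorant of $f_i$. Thus a dual iterate is a multiplier together with a minorant. Its inner product with $(1,q,x)\in\mathcal K_i$ is

$$v\,\big(q-f_i(x)\big)+v\,\big(f_i(x)-\ell_i(x)\big).\tag{1}$$

Both terms are nonnegative. We shall center the first terms as in linear programming, and only keep the *sum* of the second terms small. The following observation explains why we do not rely on the barrier of $\mathcal K_i$.

**Proposition 2.1** *Let $g:\Re^n\to\Re$ be convex and three times differentiable, and let $F(p,q,x)=-\log p-\log(q-pg(x/p))$. Suppose that for some constant $C$ we have $|\nabla^3F[\bar h,\bar h,\bar h]|\le C(\nabla^2F[\bar h,\bar h])^{3/2}$ at all points of the domain and in all directions $\bar h$. Then $g$ is quadratic.*

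**Proof.** Take the point $(1,g(x)+\sigma,x)$ with $\sigma>0$, and $\bar h=(0,\nabla g(x)^\top h,h)$. The second and third derivatives of $F$ along $\bar h$ are $\nabla^2g(x)[h,h]/\sigma$ and $\nabla^3g(x)[h,h,h]/\sigma$. Letting $\sigma\to\infty$ gives $\nabla^3g(x)[h,h,h]=0$.

Q.E.D.

A *call* is a pair $(w,\psi)$, where $w\ge0$ and $\psi$ is a closed proper convex function that is finite somewhere on $X$. An *exact answer* consists of a point $x\in X$, the vector $f(x)$, and minorants $\tilde\ell_i$ such that

$$\tilde\ell(x)=f(x)\quad\text{and}\quad x\text{ minimizes }w^\top\tilde\ell+\psi\text{ over }X.\tag{2}$$

Such an $x$ minimizes $w^\top f+\psi$ over $X$. Conversely, every minimizer has minorants satisfying (2), by the subdifferential sum rule [13, Theorem 23.8]. If the $f_i$ are differentiable, these are just the tangents at $x$. In particular, exact answers exist when $X$ is compact. Taking for $\psi$ the indicator function of a point gives an ordinary evaluation of values and subgradients.

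When $\psi$ is quadratic we also allow errors. An *$\eta$-answer* consists of $x\in X$, the vector $f(x)$, and minorants $\tilde\ell_i$ such that

$$w^\top f(x)\le w^\top\tilde\ell(z)+\nabla\psi(x)^\top(z-x)+\eta\qquad\text{for all }z\in X.\tag{3}$$

An exact answer is a $0$-answer. By the convexity of $\psi$, condition (3) implies that $x$ minimizes $w^\top f+\psi$ over $X$ to within $\eta$.

For the lower bounds it suffices to consider feasibility problems. Call the system $f_i(x)\le0$, $i=1,\dots,m$, $x\in X$, *normalized* if it has a solution, $X$ is compact, and $|f_i|\le1$ on $X$. A method knows $X$, learns about $f$ only through exact answers, and may use randomization and unlimited computation. As usual, all maps involved are taken to be measurable.

Let $N(m,\epsilon)$ be the least number of calls with which some method finds, with probability at least $1/2$, a point $x\in X$ with $f(x)\le\epsilon\mathbf 1$. It must do so for every normalized system in every dimension, whichever valid answers it receives.

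## 3 Path Following Without Self-Concordance

We first treat $(MM)$. A *state* is a tuple $(x,v,\ell,\mu)$, where $x\in X$, $v>0$, $\mathbf 1^\top v=1$, $\mu>0$, and $\ell$ is a vector of minorants for which

$$\beta:=\inf_{z\in X}v^\top\ell(z)$$

is finite. Clearly $\beta$ is a lower bound on the optimal value of $(MM)$. Let $V=\text{diag}(v)$, let $\Pi$ be the orthogonal projection onto $v^\perp$, and define

$$L(z)=v^\top\ell(z)-\beta,\qquad E(z)=v^\top\big(f(z)-\ell(z)\big).$$

Both functions are nonnegative on $X$. The state is *centered* if

$$\big\|\Pi\big(\mathbf 1+Vf(x)/\mu\big)\big\|\le0.04\tag{4}$$

and

$$2L(x)+E(x)\le0.02\,\mu.\tag{5}$$

The left side of (4) equals $\min_q\|\mathbf 1-V(q\mathbf 1-f(x))/\mu\|$. So (4) controls the first terms in (1), and (5) controls the second terms.

**Lemma 3.1** *In a centered state, $\max_if_i(x)-\beta\le1.06\,m\mu$.*

**Proof.** By (4) there is $q$ with $|v_i(q-f_i(x))/\mu-1|\le0.04$ for all $i$. Hence $q>\max_if_i(x)$, and summing over $i$ gives $q-v^\top f(x)\le1.04\,m\mu$. By (5), $v^\top f(x)-\beta=L(x)+E(x)\le0.02\,\mu$.

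Q.E.D.

One iteration is as follows. Put

$$\theta=\frac1{50\sqrt m},\qquad\mu^+=\frac\mu{1+\theta},\qquad\eta=\frac{\mu^+}{2000},\qquad d(z)=\Pi\big(\mathbf 1+V\ell(z)/\mu^+\big).$$

Obtain an $\eta$-answer $(x^+,\tilde\ell)$ to the call

$$w=\tfrac12v,\qquad\psi(z)=\tfrac12v^\top\ell(z)+\tfrac12\mu^+\|d(z)\|^2.\tag{6}$$

With $d=d(x^+)$, set

$$v_i^+=(1+d_i)\,v_i,\qquad\ell_i^+=\frac{\frac12\tilde\ell_i+(\frac12+d_i)\,\ell_i}{1+d_i},\qquad i=1,\dots,m.\tag{7}$$

The function $\psi$ is convex and quadratic, with a Hessian of rank less than $m$.

**Lemma 3.2** *If $(x,v,\ell,\mu)$ is a centered state, then so is $(x^+,v^+,\ell^+,\mu^+)$. Moreover, the old point $x$ already minimizes $w^\top f+\psi$ over $X$ to within $27\eta$.*

**Proof.** The objective of the call is

$$\Phi(z):=w^\top f(z)+\psi(z)=\beta+L(z)+\tfrac12E(z)+\tfrac12\mu^+\|d(z)\|^2,$$

which is at least $\beta$ on $X$. To estimate $\Phi(x)$, write

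$$\mathbf 1+V\ell(x)/\mu^+=(1+\theta)\big(\mathbf 1+Vf(x)/\mu\big)-\theta\mathbf 1-(1+\theta)V\big(f(x)-\ell(x)\big)/\mu.$$

The vector $V(f(x)-\ell(x))$ is nonnegative with sum $E(x)$, so its norm is at most $0.02\mu$. Since $\theta\le\theta\sqrt m=0.02$, we get

$$\|d(x)\|\le1.02\cdot0.04+0.02+1.02\cdot0.02=0.0812.$$

Together with (5), this gives

$$2\big(\Phi(x)-\beta\big)/\mu^+\le1.02\cdot0.02+0.0812^2\le0.027,$$

which proves the last assertion.

Let $e_i=v_i(f_i(x^+)-\ell_i(x^+))/\mu^+\ge0$. From $\Phi(x^+)\le\Phi(x)+\eta$ and $L(x^+)\ge0$ we obtain

$$\sum_ie_i+\|d\|^2\le0.028,\qquad\text{and hence}\qquad\|d\|\le0.17.\tag{8}$$

Thus $v^+>0$, and $\mathbf 1^\top v^+=1$ because $v^\top d=0$. Each $\ell_i^+$ is a convex combination of $\tilde\ell_i$ and $\ell_i$, and so is a minorant.

Next we verify (4). By the definition of $d$ there is a number $q$ with $v_i(q-\ell_i(x^+))/\mu^+=1-d_i$ for all $i$. Therefore

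$$1-\frac{v_i^+\big(q-f_i(x^+)\big)}{\mu^+}=1-(1+d_i)(1-d_i-e_i)=d_i^2+(1+d_i)e_i.$$

These numbers are nonnegative, and by (8) their sum is at most $1.17\cdot0.028<0.04$.

It remains to verify (5). Since $\Pi d=d$, we have $\nabla\psi(x^+)=\sum_iv_i(\frac12+d_i)\nabla\ell_i$. Let $a=w^\top(f(x^+)-\tilde\ell(x^+))\ge0$. By (7) and (3), for every $z\in X$,

$$(v^+)^\top\big(\ell^+(z)-\ell^+(x^+)\big)=w^\top\big(\tilde\ell(z)-\tilde\ell(x^+)\big)+\nabla\psi(x^+)^\top(z-x^+)\ge a-\eta.$$

Hence $\beta^+$ is finite and $L^+(x^+)\le\eta-a$. By (7) and (8),

$$E^+(x^+)=a+\mu^+\sum_i\big(\tfrac12+d_i\big)e_i\le a+0.67\cdot0.028\,\mu^+.$$

Consequently $2L^+(x^+)+E^+(x^+)\le(0.001+0.01876)\,\mu^+<0.02\,\mu^+$.

Q.E.D.

**Theorem 3.3** *Let $f_1,\dots,f_m:\Re^n\to\Re$ be arbitrary convex functions. Suppose that we are given $x^0\in X$, minorants $\ell_i^0$, and numbers $\Delta\ge\epsilon>0$ with*

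$$\max_if_i(x^0)-\inf_{z\in X}\frac1m\sum_i\ell^0_i(z)\le\Delta.$$

*Start from $v=\mathbf 1/m$ and $\mu=100\Delta$. Whichever $\eta$-answers are supplied, after*

$$\left\lceil51\sqrt m\,\ln\frac{106\,m\Delta}\epsilon\right\rceil$$

*iterations (6)–(7) the current $x$ and $v$ satisfy*

$$\max_if_i(x)\le\inf_{z\in X}v^\top f(z)+\epsilon.$$

*In particular, $x$ is $\epsilon$-optimal for $(MM)$.*

**Proof.** At the start $2L(x^0)+E(x^0)\le2(v^\top f(x^0)-\beta)\le2\Delta$, which is (5). Since $\Pi\mathbf 1=0$, the left side of (4) is

$$\frac{\|\Pi f(x^0)\|}{m\mu}\le\frac1{m\mu}\sum_j\Big(\max_if_i(x^0)-f_j(x^0)\Big)\le\frac\Delta\mu=0.01.$$

So the initial state is centered, and by Lemma 3.2 so are all later states. By Lemma 3.1, the gap after $k$ iterations is at most $106\,m\Delta(1+\theta)^{-k}$. Finally, $\ln(1+\theta)\ge\theta/1.02=1/(51\sqrt m)$, and $\beta\le\inf_Xv^\top f$.

Q.E.D.

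We now return to $(CP)$.

**Corollary 3.4** *Let $X$ be compact, let $|f_i|\le1$ on $X$ for $i=0,\dots,m$, and let $0<\epsilon\le1/2$. With $O(\sqrt m\log\frac m\epsilon)$ inexact calls, all with quadratic $\psi$, one finds $x\in X$ and $\lambda\ge0$ such that one of the following holds.*

*(i) $f_i(x)\le\epsilon$ for $i=1,\dots,m$, and $f_0(x)\le\min_X\big(f_0+\sum_{i=1}^m\lambda_if_i\big)+\epsilon$.*

*(ii) $\sum_{i=1}^m\lambda_if_i>0$ on $X$, so that $(CP)$ is infeasible.*

*In particular, $N(m,\epsilon)=O(\sqrt m\log\frac m\epsilon)$.*

**Proof.** Let $M=3/\epsilon$, $h_0=f_0$, and $h_i=f_0+Mf_i$ for $i\ge1$. A call for the $h_i$ is a call for the $f_i$, and the answers convert in the obvious way. A $1$-answer to the call with equal weights $1/(m+1)$ and $\psi=0$ provides a start with $\Delta=2M+3$. Apply Theorem 3.3 to $h_0,\dots,h_m$ and put $\lambda_i=Mv_i$. Then

$$f_0(x)+M\max\{0,f_1(x),\dots,f_m(x)\}\le\min_X\Big(f_0+\sum_{i=1}^m\lambda_if_i\Big)+\epsilon.$$

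If $f_i(x)\le\epsilon$ for all $i\ge1$, we have (i). Otherwise the left side exceeds 2, and (ii) follows from $f_0\le1$.

Q.E.D.

By Lemma 3.2, each call starts from a point whose error is within a constant factor of the required one. This makes the calls cheap for the following class, whose members need not have second derivatives.

**Corollary 3.5** *Let $X=\Re^n$ and $\kappa\ge1$. Suppose that the $f_i$ are differentiable and that*

$$\tfrac12h^\top A_ih\le f_i(x+h)-f_i(x)-\nabla f_i(x)^\top h\le\tfrac\kappa2h^\top A_ih\qquad\text{for all }x,h,$$

*where $\kappa$ and the matrices $A_i\succeq0$ are known and $\sum_iA_i\succ0$. Then each iteration in Theorem 3.3 can be carried out with one matrix factorization and $O(\sqrt\kappa\log2\kappa)$ back-solves and evaluations of $f$ and its Jacobian.*

**Proof.** Let $H=\sum_iw_iA_i+\nabla^2\psi\succ0$. In the norm defined by $H$, the function $\Phi$ is 1-strongly convex and has a $\kappa$-Lipschitz gradient. After $k$ steps, the accelerated gradient method in this norm has at most $2(1-\kappa^{-1/2})^k$ times its initial error [10, Section 2.2]. Starting from $x$, it therefore finds a point $\bar x$ with error at most $\eta/\kappa^2$ in $O(\sqrt\kappa\log2\kappa)$ steps. The gradient $g=\nabla\Phi(\bar x)$ then satisfies $g^\top H^{-1}g\le2\eta/\kappa$.

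Let

$$Q_i(z)=f_i(\bar x)+\nabla f_i(\bar x)^\top(z-\bar x)+\tfrac12(z-\bar x)^\top A_i(z-\bar x)\le f_i(z).$$

The point $x^+=\bar x-H^{-1}g$ minimizes $w^\top Q+\psi$. Let $\tilde\ell_i$ be the tangent of $Q_i$ at $x^+$. The right side of (3) is then the constant $w^\top Q(x^+)+\eta$, and

$$w^\top\big(f(x^+)-Q(x^+)\big)\le\tfrac\kappa2\,g^\top H^{-1}g\le\eta.$$

So we have an $\eta$-answer.

Q.E.D.

For this class a start is obtained from any $\bar x$, by taking the tangents of the $Q_i$ at the minimizer of $\sum_iQ_i$. For $\kappa=1$ we recover the $O(\sqrt m)$ linear systems per digit that are known for quadratic constraints.

## 4 The Lower Bound

We hide a chain of directions by a random rotation, and use functions that are flat near zero. This technique goes back to Nemirovski and Yudin [9], and was used for proximal oracles by Woodworth and Srebro [17]. The new difficulty is that one exact minimization involves all the functions, and could traverse the whole chain at once. We arrange that each link is traversed only if the multipliers happen to be suitable.

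A *chain* of length $D$ is a random sequence of *links* $(B_t,S_t)\in\Re^m_+\times\Re^m_+$, $t=1,\dots,D$, with finitely many outcomes. One may think of $S_t$ as the penalty for stopping at link $t$, and of $B_t$ as the cost of passing it. Put

$$F_t=-\mathbf 1+\sum_{j<t}B_j+S_t.$$

We require constants $K\ge1$, $\gamma>0$ and $0<c\le1$ with the following properties.

(a) In every outcome, $\sum_tB_t\le\mathbf 1$ and $\sum_tS_t\le K\mathbf 1$.

(b) In every outcome there is $\lambda\ge0$ with $\mathbf 1^\top\lambda\le1$ and $\lambda^\top F_t\ge\gamma$ for all $t$.

(c) For every $w\ge0$ and every $t$, conditionally on the earlier links, the inequality $w^\top S_t\le(1-c)\,w^\top B_t$ holds with probability at least $1/2$. When it holds, we say that link $t$ *stops* $w$.

**Lemma 4.1** *If such a chain exists and $\epsilon<\gamma/(6K\sqrt D)$, then $N(m,\epsilon)>D/8$. The bound remains true if $X$ is a Euclidean ball, the $f_i$ are infinitely differentiable, and each answer includes all their derivatives at the returned point.*

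**Proof.** *The instance.* For $a>0$, let $\varphi_a$ be an infinitely differentiable convex function that equals $0$ for $y\le a$ and equals $y-2a$ for $y\ge3a$. It is nondecreasing and 1-Lipschitz, and $y_+-2a\le\varphi_a(y)\le y_+$, where $y_+=\max\{y,0\}$. Put

$$\delta'=\frac\gamma{6K},\qquad\delta=\frac{c\,\delta'}4,\qquad n=D+\left\lceil12D^3/\delta^2\right\rceil.$$

Let $X$ be the ball of radius $\sqrt D$ about the origin of $\Re^n$. Let $u_1,\dots,u_D$ be uniformly random orthonormal vectors, independent of the chain. With $y_0=1$ and $y_j=u_j^\top x$, define

$$f^{(t)}(x)=-\mathbf 1+\sum_{j=1}^t\Big[\varphi_\delta(y_j)\,B_j+\varphi_{\delta'}(y_{j-1}-y_j)\,S_j\Big],\qquad f=f^{(D)}.$$

The components are smooth and convex, and $f\ge f^{(t)}$. By (a), we have $f(u_1+\dots+u_D)\le0$ and $|f_i|\le3K\sqrt D$ on $X$. Dividing by $3K\sqrt D$ gives a normalized system. It therefore suffices to show that a method making at most $D/8$ calls finds a point with $\max_if_i<\gamma/2$ with probability at most $1/3$.

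*Points that miss the last direction.* We claim that

$$|u_D^\top x|<\delta\quad\Longrightarrow\quad\max_if_i(x)\ge\gamma/2.\tag{9}$$

In the formula for $f$, replace each $\varphi$ by the positive part, and then replace $y_D$ by $0$. This increases no component by more than $2\delta+2K\delta'+K\delta\le3K\delta'=\gamma/2$.

Let $\bar y_t=(\min_{j\le t}y_j)_+$ and $\alpha_t=\bar y_{t-1}-\bar y_t$. The $\alpha_t$ are nonnegative and sum to 1. Moreover $(y_t)_+\ge\bar y_t$ and $(y_{t-1}-y_t)_+\ge\alpha_t$. Since $\bar y_j=\sum_{t>j}\alpha_t$, it follows that

$$f(x)+\tfrac\gamma2\mathbf 1\ge-\mathbf 1+\sum_t\big(\bar y_tB_t+\alpha_tS_t\big)=\sum_t\alpha_tF_t.$$

By (b), some component of the right side is at least $\gamma$. This proves (9).

*A simulated run.* We answer the calls from the truncations $f^{(t)}$. Given $(w,\psi)$, examine the links not yet examined, in order, until one of them stops $w$. If none does, abort. Otherwise let $t$ be its index, and put $b=w^\top B_t$ and $s=w^\top S_t$, so that $s\le(1-c)b$.

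Let $G(x,y)$ be the expression $w^\top f^{(t)}(x)+\psi(x)$ with $y_t$ replaced by a free scalar $y$. It involves only $u_1,\dots,u_{t-1}$, and

$$G(x,y)-G(x,0)=b\,\varphi_\delta(y)+s\big[\varphi_{\delta'}(y_{t-1}-y)-\varphi_{\delta'}(y_{t-1})\big].\tag{10}$$

Let $\bar x$ minimize $G(\cdot,0)$ over $X$, and let $x$ minimize $w^\top f^{(t)}+\psi$ over $X$. In both cases take the minimizer of least norm. If $b=0$, then $s=0$ and $x=\bar x$. Return $x$, with the values and derivatives of $f^{(t)}$ there.

By (c), each call examines at most two links in expectation. By Markov's inequality, link $D$ is examined with probability at most $1/4$.

Now consider the inner products $u_t^\top\bar x$ and $u_j^\top x$, $j>t$, for each call. Consider also $u_D^\top\hat x$ for the output $\hat x$, if link $D$ was never examined. There are at most $D^2$ of these. In each of them, $u_j$ is paired with a point of $X$ that is determined by the chain, the coins of the method, and $u_1,\dots,u_{j-1}$. Given these data, $u_j$ is uniform on the unit sphere of a subspace of dimension greater than $n-D$. So each inner product has second moment at most $D/(n-D)$. By Chebyshev's inequality, all of them are less than $\delta$ in absolute value, except with probability at most $1/12$.

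Hence, with probability at least $2/3$, link $D$ is not examined and all these inner products are less than $\delta$ in absolute value. Assume this from now on.

*The answers are valid for $f$.* Fix a call, and let $y=u_t^\top x$. We show that $y\le3\delta/c$. This is clear if $b=0$ or $y\le0$. Otherwise, applying (10) at $x$ and at $\bar x$ gives

$$G(\bar x,0)+b(cy-2\delta)\le G(x,0)+b(y-2\delta)-sy\le G(x,y)\le G(\bar x,u_t^\top\bar x)\le G(\bar x,0)+b\delta,$$

and so $cy\le3\delta$.

It follows that at $x$ we have $y_j<\delta$ and $y_{j-1}-y_j<\delta'$ for all $j>t$. Thus $f=f^{(t)}$ in a neighborhood of $x$. As $f\ge f^{(t)}$ everywhere, $x$ also minimizes $w^\top f+\psi$, and the returned data are those of $f$.

Let the true oracle give the simulated answers as long as they are valid, and any valid answers afterwards. With probability at least $2/3$ the true run equals the simulated one, and its output has $\max_if_i\ge\gamma/2$ by (9). Hence on some fixed instance the method succeeds with probability at most $1/3$.

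Q.E.D.

In the chain that we use next, stopping at a link violates one unknown constraint by about $\sqrt m$ times its slack. Passing the link costs a fraction of about $1/\sqrt m$ of every remaining slack. A typical multiplier vector prefers to stop.

**Theorem 4.2** *Let $m\ge288$ and $0<\epsilon\le m^{-2}$. Then*

$$N(m,\epsilon)>\frac18\left\lfloor\min\Big\{\frac m2,\ \frac{\sqrt m}{17}\ln\frac1{2m\epsilon}\Big\}\right\rfloor.$$

*The bound is attained by infinitely differentiable functions on a ball whose dimension is polynomial in $m$ and $1/\epsilon$. Consequently,*

$$N(m,\epsilon)=\Theta\Big(\sqrt m\,\log\frac1\epsilon\Big)\qquad\text{for }e^{-\sqrt m}\le\epsilon\le m^{-2}.$$

**Proof.** Let $D$ be the integer part in the statement, and let $K=\sqrt{m/8}\ge6$. Choose distinct indices $i_1,\dots,i_D$ uniformly at random. Let

$$U_t=\{1,\dots,m\}\setminus\{i_1,\dots,i_{t-1}\},\qquad r_t=(1-1/K)^{t-1}.$$

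Writing $\mathbf 1_U$ for the indicator vector of $U$, define

$$B_t=r_t\mathbf 1_{U_t}-r_{t+1}\mathbf 1_{U_{t+1}},\qquad S_t=Kr_t\mathbf 1_{\{i_t\}}.$$

Property (a) is immediate, and $F_t=r_t(K\mathbf 1_{\{i_t\}}-\mathbf 1_{U_t})$.

For (b), let $\lambda_{i_t}=\frac2K(1-\frac2K)^{t-1}$, and let the other components be zero. Then $\lambda^\top\mathbf 1_{U_t}\le(1-\frac2K)^{t-1}$. In particular $\mathbf 1^\top\lambda\le1$, and

$$\lambda^\top F_t\ge r_t\Big(1-\frac2K\Big)^{t-1}\ge\Big(1-\frac3K\Big)^D\ge e^{-6D/K}\ge2m\epsilon.$$

The last step uses $K/6\ge\sqrt m/17$. So we may take $\gamma=2m\epsilon$.

For (c), fix $w\ge0$ and put $W=w^\top\mathbf 1_{U_t}$. We have $w^\top B_t\ge r_tW/K$. The index $i_t$ is uniform on $U_t$, which has at least $m/2$ elements. So $w_{i_t}\le4W/m$ with probability at least $1/2$, and in that case

$$w^\top S_t\le\frac{4Kr_tW}m=\frac{r_tW}{2K}\le\tfrac12\,w^\top B_t.$$

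Thus (c) holds with $c=1/2$.

Since $6K\sqrt D\le1.5\,m$, we have $\epsilon<\gamma/(6K\sqrt D)$, and Lemma 4.1 applies. For the last assertion, note that $\epsilon\le m^{-2}$ implies $\ln\frac1{2m\epsilon}\ge\frac13\ln\frac1\epsilon$ and $\ln\frac m\epsilon\le\frac32\ln\frac1\epsilon$, and use Corollary 3.4.

Q.E.D.

## 5 Very High Precision

The lower bound of Theorem 4.2 stops growing at about $m$ calls. Some such limit is unavoidable, because convergence eventually becomes superlinear. The method below imposes all known minorants as linear constraints, and searches for the multipliers on a logarithmic scale. We make no claim about the cost of its other computations.

We use the centerpoint theorem [4]: for a finite absolutely continuous measure on $\Re^m$, there is a point such that every closed half-space containing it carries at least a fraction $1/(m+1)$ of the mass. See [2] for the use of centerpoints in cutting plane methods.

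**Lemma 5.1** *Let $m\ge2$, $0<\epsilon\le1/2$ and $\Lambda=\ln(2/\epsilon)$. Then*

$$N(m,\epsilon)=O\big(m^{3/2}\sqrt\Lambda+m^2\log(m\Lambda)\big).$$

*This is achieved by a deterministic method in which every $\psi$ is the indicator function of a polyhedron.*

**Proof.** Let $g_i=f_i-\epsilon$. Let $\check g_i$ be the maximum of $-2$ and of all minorants of $g_i$ received so far. Put

$$P=\{z\mid\check g(z)\le0\},\qquad\sigma_i=\max_{z\in P\cap X}\big(-\check g_i(z)\big).$$

Since the system is normalized, $\epsilon\le\sigma_i\le2$. The $\sigma_i$ never increase.

Let $\rho=e^{-\sqrt{\Lambda/m}}/m\le1/2$, and let $\pi$ be the measure $\prod_idw_i/w_i$. We maintain a polytope $W$ of multipliers, initially the cube $[\rho\epsilon/(8m),\,2]^m$.

In each step, take a centerpoint $w\in W$ of the restriction of $\pi$ to $W$. Make the call with this $w$ and with $\psi$ the indicator function of $P$. Let $x$ be the returned point and $F=g(x)$. Since $x\in P\cap X$, we have $F\ge-\sigma$, where $\sigma$ is the vector before the call. If some convex combination of the vectors $F$ found so far is nonpositive, output the same combination of the points. By convexity it satisfies $f\le\epsilon\mathbf 1$. Otherwise there are two cases.

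*Case 1: $w^\top F\ge-\rho\,w^\top\sigma$.* By (2), the new minorants $\tilde\ell$ of $g$ satisfy $w^\top\tilde\ell\ge w^\top F$ on $P\cap X$. So for the updated $\check g$ and $P$, and every $z\in P\cap X$,

$$\sum_iw_i\big(-\check g_i(z)\big)\le\rho\,w^\top\sigma.$$

All terms on the left are nonnegative. Hence, for the index $i$ that maximizes $w_i\sigma_i$, the new value of $\sigma_i$ is at most $m\rho\,\sigma_i$. Thus $\sum_i\ln\sigma_i$ falls by at least $\sqrt{\Lambda/m}$. This sum ranges over an interval of length $m\Lambda$, so Case 1 occurs at most $m^{3/2}\sqrt\Lambda$ times.

*Case 2: $w^\top(F+\rho\sigma)<0$.* Intersect $W$ with the half-space $\{w'\mid w'^\top(F+\rho\sigma)\ge0\}$. This multiplies $\pi(W)$ by at most $1-1/(m+1)$.

To count these cuts we bound $\pi(W)$ from below. As long as the method has not stopped, the minimax theorem gives $\lambda\ge0$ with $\mathbf 1^\top\lambda=1$ and $\lambda^\top F\ge0$ for all the vectors $F$ found so far. Let $a=\lambda+\frac\epsilon{2m}\mathbf 1$, and take any $h$ with $\frac\rho4a\le h\le\frac\rho2a$. For every earlier pair $(F,\sigma)$ we have $\lambda^\top\sigma\ge\epsilon$, and so

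$$(\lambda+h)^\top F\ge-h^\top\sigma\ge-\tfrac\rho2\big(\lambda^\top\sigma+\epsilon\big)\ge-\rho\,(\lambda+h)^\top\sigma.$$

The points $\lambda+h$ therefore survive all cuts. They form a box inside the initial cube, and each side of this box has logarithmic length at least $\rho/5$. Hence $\pi(W)\ge(\rho/5)^m$. It follows that Case 2 occurs at most

$$m(m+1)\ln\Big(\frac5\rho\ln\frac{16m}{\rho\epsilon}\Big)=O\big(m^{3/2}\sqrt\Lambda+m^2\log(m\Lambda)\big)$$

times.

Q.E.D.

**Lemma 5.2** *Let $m\ge2$, and let $D$ be a positive integer. If $\epsilon<2^{-D^2-4D}/(12\sqrt D)$, then $N(m,\epsilon)>D/8$.*

**Proof.** We construct a chain for $m=2$. For larger $m$, repeat its second component.

Let $h_t=4^{-t}$, $r_0=1$ and $r_t=r_{t-1}h_t/8$, so that $r_D=2^{-D^2-4D}$. Let $\xi_1,\dots,\xi_D$ be independent random signs, and let $I_0=[0,1]$. Given the interval $I_{t-1}$, of length $4h_t$ and with midpoint $\omega_t$, let

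$$I_t=\{\omega\mid h_t\le\xi_t(\omega-\omega_t)\le2h_t\}.$$

Define $F_t\in\Re^2$ by

$$(1-\omega,\ \omega)\,F_t=\tfrac12r_{t-1}\big(\xi_t(\omega-\omega_t)-\tfrac12h_t\big)\qquad\text{for all }\omega.$$

Put $B_t=(r_{t-1}-r_t)\mathbf 1$ and $S_t=F_t+r_{t-1}\mathbf 1$. This agrees with the definition of $F_t$ in Section 4.

We have $0\le S_t\le\frac32r_{t-1}\mathbf 1$, so (a) holds with $K=2$. For $\omega\in I_D$ and all $t$, we have $(1-\omega,\omega)F_t\ge r_{t-1}h_t/4=2r_t$. So (b) holds with $\gamma=r_D$.

For (c) we may assume $w=(1-\omega,\omega)$. With probability at least $1/2$ we have $\xi_t(\omega-\omega_t)\le0$, and then

$$w^\top S_t\le r_{t-1}-2r_t\le(1-r_D)(r_{t-1}-r_t)=(1-r_D)\,w^\top B_t.$$

Thus (c) holds with $c=r_D$, and Lemma 4.1 applies.

Q.E.D.

Together, the two lemmas give the following result.

**Theorem 5.3** *For each fixed $m\ge2$, we have $N(m,\epsilon)=\Theta\big(\sqrt{\log(1/\epsilon)}\big)$ as $\epsilon\to0$. The constant in the upper bound depends on $m$.*

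Thus, for large $m$, path following is an optimal way to use Lagrangian minimizations from precision $m^{-2}$ down to precision $e^{-\sqrt m}$, and it is overtaken once $\log(1/\epsilon)$ is much larger than $m^2$. We have not determined the joint dependence of $N(m,\epsilon)$ on $m$ and $\epsilon$ below $e^{-\sqrt m}$.
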